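# CALIBRATION UNDER ADAPTIVE SEARCH: A QUADRATIC EXTRAPOLATION LAW FOR BOUNDED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can small candidate pools certify the confidence of a long search that chooses its own tests and decides when to stop? For a fixed predictor under Best-of-$N$, calibration at budgets $1,\dots,K$ is known to extend to $N\asymp K^2$. We prove a corresponding law for every search with bounded feedback. Such a search draws at most $N$ conditionally i.i.d. candidates, applies an adaptively chosen test with $q$ outcomes to each, and reads at most $r$ of them in full. Its memory, stopping rule and confidence report are arbitrary. Up to logarithmic factors, if $K\le N\lesssim K^2/(q+r)$, one explicit signed combination of Bayesian-bootstrap replays on at most $K$ cached candidates approximates the law of the entire search in total variation. The coefficients depend on neither the search nor the generator. With $m$ labeled pools, the largest budget whose mean calibration residual can be estimated is $K\max\{1,\min(K,\log m)/(q+r)\}$, up to logarithms of the extrapolation factor. The choice of replay matters: for the ordinary bootstrap, no universal coefficients exist beyond order $K^{3/2}$.

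## 1 INTRODUCTION

A test-time search returns an answer and a probability that it is correct. Anonymous (2027) determine how far calibration of that probability extends when the search is Best-of-$N$ and the report depends on the winning candidate alone. Calibration at budgets $1,\dots,K$ then controls budgets up to order $K^2$. Their argument reduces selection to a single variable, the rank within a prompt. They leave open reports that depend on the pool and budgets that depend on the prompt.

Both features are common (Snell et al., 2025; Huang et al., 2026; Kim et al., 2026). A system may combine votes with verifier scores, write new tests after reading a promising program, and stop once it is confident. No single rank describes such a search, and its decision tree may contain exponentially many different tests. Does the quadratic scale belong to Best-of-$N$, or to a wider class of searches?

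We show that the scale holds whenever a search learns little from each candidate. Suppose each draw produces one of $q$ outcomes and at most $r$ candidates are read in full. We *replay* the search on a cache of $n\le K$ candidates, serving its draws from a Pólya urn. A single replay can be badly biased, since each candidate is reused many times. A fixed linear combination of the $K$ replays removes this bias for all such searches at once.

**Theorem** (Informal; see Thms. 1 and 2)**.** *Let candidates be i.i.d. given the prompt, and let $K\le N\lesssim K^2/(q+r)$ up to logarithmic factors. There are coefficients $\alpha_1,\dots,\alpha_K$ such that, for every search with these parameters, its law on fresh candidates is close to $\sum_n\alpha_n\cdot(\text{its law under replay on } n \text{ candidates})$. Calibration of the $K$ replays therefore implies approximate calibration on fresh candidates. For $q\ge2$, once $N$ exceeds a constant times $\max\{K,K^2/(q+r)\}$, even the exact law of labeled pools of size $K$ can leave calibration undetermined.*

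The coefficients also give an estimator. It recalibrates a long search from small labeled pools, whether or not the replays are calibrated (Cor. 2). The number of prompts it needs is exponential in $N(q+r)/K$ up to logarithmic factors, and exponential growth is unavoidable (Cor. 3).

The main tool is analytic continuation in the size of the cache. After Poissonization, that size can be given a complex value $k$, and replay becomes a complex measure. We bound its mass on search transcripts by induction over the decision tree. A Bernstein-type inequality charges about $q/|k|$ per draw, with no dependence on the candidate space. A contour integral then expresses fresh sampling, $k=\infty$, through real values $k\le K/8$.

**Related Work.** The closest results concern one-dimensional problems. Besides Anonymous (2027), Zhang et al. (2026) show that pass@$N$ is consistently estimable from $m$ pools of size $K$ exactly when $N=o(\min\{K^2,K\log m\})$. Singh and Singh (2026), Liu (2026) and Dorner et al. (2026) study what small budgets identify about pass@$N$, voting and Best-of-$N$. The underlying square-root law for monomials is due to Newman and Rivlin (1976). Our bounds lose logarithmic factors on Best-of-$N$ and pass@$N$, but apply to arbitrary adaptive tests on an arbitrary candidate space.

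Bounded-feedback sampling appears in the statistical query literature (Feldman et al., 2017). Blanc (2023) proves that about $\sqrt{Nq}$ data points keep $N$ adaptive subsampling queries individually representative. We need the joint law of all responses, which reuse can change completely even when each query has small bias. Combining estimates across sample sizes is the idea of the generalized jackknife (see Jiao and Han, 2020). Complex analysis has been used for extrapolation in population recovery (Polyanskiy et al., 2017), and our last step is a Carleman formula (Aizenberg, 1993). The lower bound composes Chebyshev moment matching (Wu and Yang, 2019; Zhang et al., 2026) with coset codes (Calderbank and Shor, 1996). The new ingredient is the dimension-free bound on complex replay.

**Organization.** Sec. 2 defines searches and replay. Sec. 3 states the extrapolation formula and its limits. Sec. 4 treats finitely many prompts, and Sec. 5 concludes. Apps. A and B prove the formula, and App. C proves the lower bounds.

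## 2 CALIBRATION UNDER ADAPTIVE SEARCH

A *model* consists of a law for the prompt $X$ and a candidate law $Q_x$ for each prompt. Given $X$, candidates are i.i.d. from $Q_X$. Each candidate carries a binary correctness label, which the search does not see. Spaces are standard Borel and all maps are measurable. Any random seed used by the search is included in $X$.

**Definition 1** (Search with bounded feedback)**.** A *test* is a finite family of functions $g_o\ge0$ with $\sum_o g_o=1$. On candidate $z$ it returns outcome $o$ with probability $g_o(z)$. Its *resolution* is $\sum_o\sup_z g_o(z)$. An *$(N,q,r)$-search* takes $N$ steps. At each step, using the prompt and its transcript so far, it chooses a test of resolution at most $q$ and marks some outcomes as *retaining*. It then draws a candidate and records the outcome. If the outcome is retaining, it also records the candidate itself. At most $r$ candidates are retained on any path. At the end it selects one of its draws and reports $C\in[0,1]$.

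A test with $q$ outcomes has resolution at most $q$. Noise can make the resolution much smaller; its logarithm is the maximal leakage of the test (Issa et al., 2020). Early stopping is represented by trivial tests at the remaining steps. The definition includes:

- any selection, stopping and reporting rule based on the whole sequence of $q$-level verifier scores;
- weighted voting over a fixed answer set, with $q$ the number of answer–score pairs;
- tests written after seeing earlier outcomes and retained candidates;
- comparison with an incumbent by an arbitrary pairwise judge, with at most $r$ incumbents.

The *record* of a run consists of the prompt, the transcript and the labels of all draws. Write $P$ for its law and $Y$ for the selected label. The calibration targets are
$$\Delta=\mathbb E_P[Y-C],\qquad \mathrm{ECE}(P)=\sup_{|f|\le1}\big|\mathbb E_P[(Y-C)f(C)]\big|.$$
For a signed measure, $\|\nu\|=\sup_{|\varphi|\le1}|\int\varphi\,d\nu|$. The total variation distance between two laws is half the norm of their difference.

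**Definition 2** (Replay)**.** Draw a cache $Z_1,\dots,Z_n$ i.i.d. from $Q_X$ and independent weights $W\sim\mathrm{Dirichlet}(1,\dots,1)$. Run the search with draws i.i.d. from $\sum_iW_i\delta_{Z_i}$. Write $P^{(n)}$ for the law of the record.

This is the Bayesian bootstrap (Rubin, 1981). Equivalently, place the cache in an urn and return each drawn candidate together with one more copy. Replay generates only $n$ candidates, however large $N$ is.

**Relation to Best-of-$N$.** Break score ties by independent uniform variables. Consider the $(N,2,r)$-search that retains each new best candidate, stops after $r$ retentions, and returns the last one retained. The number $\mathsf R$ of successive maxima among $N$ fresh draws satisfies $\mathbb E2^{\mathsf R}=N+1$. So this search agrees with Best-of-$N$ except with probability at most $(N+1)2^{-r}$.

Under replay it returns a model-independent mixture of the order statistics of the cache. Their density ratios are polynomials of degree less than $n$ in the relative rank $U$, and hence combinations of the Best-of-$i$ weights $iU^{i-1}$, $i\le n$. A fixed predictor calibrated at budgets $1,\dots,K$ is therefore calibrated under $P^{(1)},\dots,P^{(K)}$. Replay calibration thus extends the hypothesis of Anonymous (2027).

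## 3 CALIBRATION BEYOND THE CACHE

### 3.1 An Extrapolation Formula

For $N\ge K\ge1$, $q\ge1$, $r\ge0$ and $0<\varepsilon<1$, put
$$\ell=\log\frac{3N}{K},\qquad \Gamma=C_0\,\frac NK\,\ell\,\Big\{(q+r)\,\ell\log(2\ell)+\log\frac1\varepsilon\Big\},\tag{1}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 1** (Universal extrapolation)**.** *If $\Gamma\le K$, there are real coefficients $\alpha_1,\dots,\alpha_K$, depending only on $(K,N,q,r,\varepsilon)$, such that $\sum_n|\alpha_n|\le e^{\Gamma}$ and*
$$\Big\|P-\sum_{n=1}^K\alpha_nP^{(n)}\Big\|\le\varepsilon\tag{2}$$
*for every model and every $(N,q,r)$-search.*

*Proof sketch.* Replay on a cache of Poisson size with mean $k$ defines a function $G$ of $h=1/k$, and fresh sampling corresponds to $h=0$. We extend $G$ to the right half-plane and to a disc of radius of order $1/N$. On the disc and in a wide sector, $\log|G(h)|\lesssim N(q+r)|h|$ up to logarithms (Prop. 1). Cauchy's formula then recovers $G(0)$ from real $h\ge8/K$, where caches larger than $K$ have probability at most $e^{-K}$. The full proof is in Apps. A and B, and Eq. (11) gives the coefficients. □

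In particular, the probability of any event of the search is uniformly within $\varepsilon$ of a polynomial of degree $K$ in the candidate law. This is a dimension-free, adaptive form of the Newman–Rivlin bound.

**Corollary 1** (Calibration transfer)**.** *Under the conditions of Thm. 1,*
$$\mathrm{ECE}(P)\le\varepsilon+\sum_{n=1}^K|\alpha_n|\,\mathrm{ECE}(P^{(n)}).$$
*Let $c=1/(2C_0)$. If $N\ge K$ and $N(q+r)\ell^2\log(2\ell)\le cK^2$, every $(N,q,r)$-search that is calibrated under $P^{(1)},\dots,P^{(K)}$ satisfies*
$$\mathrm{ECE}(P)\le\exp\{-cK^2/(N\ell)\}.$$

*Proof.* Apply Eq. (2) to $(Y-C)f(C)$. For the second claim, take $\varepsilon$ equal to the stated bound, which gives $\Gamma\le K$. □

The exponent is within a factor of order $\ell$ of the exponent $K^2/N$ known for a fixed predictor under Best-of-$N$.

### 3.2 The Scale $K^2/(q+r)$

The next result applies to every method that uses pools of size $K$.

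**Theorem 2** (Limits of small pools)**.** *There is a universal constant $C_1$ with the following property. Let $q\ge2$, $r\ge0$ and $1\le j\le K$ be integers, and let*
$$N\ge C_1K\max\{1,\,j/(q+r)\}.$$
*There are two models and an $(N,q,r)$-search, which ignores the prompt and reports $C=1/2$, such that:*

*(a) $\Delta=0$ in the first model and $\Delta\le-0.49$ in the second;*

*(b) the laws of a labeled pool of size $K$ are within total variation distance $e^{-j}$.*

*If $j=K$, the pool laws are equal, and the search is calibrated under $P^{(1)},\dots,P^{(K)}$ in both models.*

*Proof sketch.* Encode a hidden bit in up to $\max\{q-1,r\}$ rare symbols, so that all moments of their frequencies up to order $j$ are independent of the bit. A long search finds which symbols are present and decodes the bit. The two models differ in whether this leads it to a wrong answer. See App. C.1. □

This also bounds the coefficients from below. Suppose Eq. (2) holds with $\varepsilon=1/4$ for some way of replaying searches on at most $K$ candidates. Apply it to $2Y-1$ in both models. The fresh means differ by at least $0.98$, and the replay means differ by at most $2e^{-j}$. Hence $j<K$ and
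$$\sum_n|\alpha_n|\ge e^j/5.\tag{3}$$
So both the range and the size of the coefficients in Thm. 1 are optimal at fixed accuracy, up to the factor $\ell^2\log(2\ell)$ in $\Gamma$, when $q\ge2$ and $N\ge C_1K$.

One might instead resample the cache uniformly, as in the ordinary bootstrap. This loses a power of $K$.

**Theorem 3** (Uniform resampling)**.** *Replace the Dirichlet weights in Def. 2 by $W_i=1/n$. There is a universal constant $C_2$ such that, for $N\ge C_2K^{3/2}$, no coefficients satisfy Eq. (2) with $\varepsilon=1/4$ for all models and all $(N,2,0)$-searches.*

*Proof sketch.* Under uniform resampling, frequencies lie on a lattice of spacing $1/n$. A search can detect this lattice weakly, which forces $\log\sum_n|\alpha_n|\lesssim K^2/N+\log(2K)$. Eq. (3) forces the same quantity to be at least of order $N/K$. See App. C.2. □

## 4 EXTRAPOLATION FROM FINITELY MANY PROMPTS

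Suppose we have $m$ independent prompts with $K$ labeled candidates each, and a search fixed independently of these data. For prompt $i$ and each $n\le K$, replay the search once on the first $n$ candidates. For a function $\varphi$ of the record, let $\varphi_{i,n}$ be its value on that run, and set
$$\widehat P\varphi=\frac1m\sum_{i=1}^m\sum_{n=1}^K\alpha_n\varphi_{i,n}.\tag{4}$$
If $|\varphi|\le1$, this averages $m$ independent terms bounded by $e^\Gamma$, and its bias is at most $\varepsilon$.

Fix bins $I_1,\dots,I_J$ partitioning $[0,1]$. Let $\widehat p_{b,y}$ be the positive part of $\widehat P\mathbf 1\{C\in I_b,Y=y\}$. Replace each final report in $I_b$ by $c_b=\widehat p_{b,1}/(\widehat p_{b,0}+\widehat p_{b,1})$, with $0/0=0$. The search itself is unchanged.

**Corollary 2** (Recalibration from small pools)**.** *Suppose $N\ge K$, $\Gamma\le K$ and $m\ge2\varepsilon^{-2}e^{2\Gamma}\log(4^J/\eta)$. With probability at least $1-\eta$, the new report has ECE at most $2\varepsilon$ on fresh candidates.*

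*Proof.* Let $p_{b,y}$ be the true cell probabilities. Hoeffding's inequality over the $4^J$ sign patterns gives $\sum_{b,y}|\widehat p_{b,y}-p_{b,y}|\le2\varepsilon$, since taking positive parts cannot increase the error. The new ECE is at most $\sum_b|(1-c_b)p_{b,1}-c_bp_{b,0}|$. Each summand vanishes when $p$ is replaced by $\widehat p$. □

Define the *horizon* $N^\star$ as the largest $N$ for which every $(N,q,r)$-search admits an estimator of $\Delta$, based on these data, that has error at most $0.2$ with probability at least $3/4$ in every model.

**Corollary 3** (Finite-sample horizon)**.** *Let $q\ge2$ and $r\ge0$ be integers, let $m$ exceed a universal constant, and put*
$$\Lambda=\max\Big\{1,\frac{\min\{K,\log m\}}{q+r}\Big\}.$$
*For universal constants $c_3,C_3>0$,*
$$c_3\,\frac{K\Lambda}{\log^3(3\Lambda)}\le N^\star\le C_3\,K\Lambda.$$

*Proof.* Direct runs show that $N^\star\ge K$. If $K\le N\le c'K\Lambda/\log^3(3\Lambda)$ for a small enough $c'$, then Eq. (1) with $\varepsilon=0.1$ gives $\Gamma\le\frac14\min\{K,\log m\}$. The estimator in Eq. (4) then has variance at most $m^{-1/2}$, and Chebyshev's inequality gives the lower bound on $N^\star$.

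For the upper bound, use Thm. 2 with $j=\min\{K,\lceil\log(4m)\rceil\}$. The laws of the $m$ pools are within distance $1/4$, whereas a successful estimator would require distance at least $1/2$. To account for observed prompts, use $M$ equally likely prompt identifiers, and assign each an independent candidate law drawn from the given model. As $M\to\infty$, the probability of a repeated identifier vanishes and $\Delta$ converges in probability to its value in that model. The same testing bound therefore applies. □

## 5 CONCLUSION AND DISCUSSION

Quadratic extrapolation does not require ranks, a fixed budget or a pointwise predictor. For conditionally i.i.d. candidates it follows from bounded feedback, and the worst-case horizon is governed by $q+r$ up to logarithms. One set of coefficients serves all searches with the same parameters.

The constants in our proofs are large, and we have not evaluated the estimator empirically. We do not know whether the logarithmic factors are necessary, or whether uniform resampling attains $K^{3/2}$. Thm. 1 gives no extrapolation for searches that read most candidates in full, such as a knockout tournament with a general judge. It also does not cover generators conditioned on earlier candidates.

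## A REPLAY WITH A COMPLEX CACHE SIZE

### A.1 Reduction to a Finite Tree

Append each candidate's label to its test outcome. This at most doubles the resolution. We absorb the factor into $C_0$ and keep the symbol $q$.

Fix a prompt $x$ and a payoff $\varphi$ on transcripts with $|\varphi|\le1$, and write $\mu=Q_x$. Let $\Phi(\mu)$ be the expected payoff on fresh candidates, and $\theta_n(\mu)$ the expected payoff under replay. It suffices to prove
$$\Big|\Phi(\mu)-\sum_{n\le K}\alpha_n\theta_n(\mu)\Big|\le\varepsilon.$$
The difference is the integral of a bounded kernel against $\mu^{\otimes N}$. Its expected value at the empirical law of $M$ samples tends to its value at $\mu$ as $M\to\infty$. We may therefore assume that the candidate space $\mathcal Z$ is finite.

The search is now a finite tree of depth $N$. An ordinary outcome $o$ gives one child $c$, with edge function $g_c=g_o$. A retaining outcome gives one child for each $z$, with $g_c=g_o\mathbf 1_{\{z\}}$. At each internal node, $\sum_cg_c=1$. Let $r_v$ be the largest number of retentions on a path below $v$.

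For $\gamma\in\mathbb C^{\mathcal Z}$, write $\gamma(g)=\sum_z\gamma_zg(z)$, $\|\gamma\|=\sum_z|\gamma_z|$, and
$$\operatorname{ex}(\gamma)=\|\gamma\|-\operatorname{Re}\gamma(1).$$
The function $\operatorname{ex}$ is nonnegative and subadditive, and it vanishes for $\gamma\ge0$. Put $H_v(t,\gamma)=\varphi(v)$ at leaves, and at internal nodes put
$$H_v(t,\gamma)=\int_0^te^{-s\gamma(1)}\sum_c\gamma(g_c)H_c(t-s,\gamma)\,ds.\tag{5}$$
These functions are entire in $\gamma$. Induction gives $|H_v(t,\gamma)|\le e^{t\operatorname{ex}(\gamma)}$.

For $\gamma\ge0$, Eq. (5) runs the search on Poisson arrivals of intensity $\gamma$, and pays zero if it has not finished by time $t$. Set $H=H_{\rm root}(N,\cdot)$ and $\chi(y)=\mathbb P(\mathrm{Poi}(Ny)\ge N)$. Then $H(0)=0$ and
$$H(\gamma)=\chi(\gamma(1))\,\Phi\big(\gamma/\gamma(1)\big)\qquad(\gamma\ge0,\ \gamma\ne0).$$
Since $N$ is a median of $\mathrm{Poi}(N)$, we have $\chi(1)\ge1/2$.

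### A.2 The Analytic Continuation

Take $k,\omega\in\mathbb C$ with $|\omega|=1$ and $\operatorname{Re}(\omega k)>0$. For $S\subseteq\mathcal Z$, define a complex compound Poisson measure by
$$\int f\,dM_S=e^{-k\mu(S)}\sum_{n\ge0}\frac1{n!}\sum_{z\in S^n}\int_{(0,\infty)^n}f\Big(\omega\sum_iw_i\delta_{z_i}\Big)\prod_{i=1}^n\mu_{z_i}k^2\omega e^{-k\omega w_i}\,dw_i.$$
For disjoint sets, $M_{S\cup E}=M_S*M_E$. Put
$$d(u)=\operatorname{Re}\{\omega(k-u)\}-N(1-\operatorname{Re}\omega).$$
If $d(u_z)>0$ for all $z\in S$, summing the series gives
$$\int e^{\gamma(u)}dM_S=\exp\sum_{z\in S}\mu_z\frac{ku_z}{k-u_z},\tag{6}$$
$$\int|e^{\gamma(u)}|\,e^{N\operatorname{ex}(\gamma)}\,d|M_S|\le\exp\sum_{z\in S}\mu_z\Big(\frac{|k|^2}{d(u_z)}-\operatorname{Re}k\Big).\tag{7}$$
Eq. (6) needs only $\operatorname{Re}\{\omega(k-u_z)\}>0$. Singling out one atom gives the Mecke formula for $z\in S$:
$$\int\gamma_zf(\gamma)\,dM_S=\mu_z\int_0^\infty k^2\omega^2we^{-k\omega w}\int f(\gamma+\omega w\delta_z)\,dM_S\,dw.\tag{8}$$

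For $\operatorname{Re}h>0$, take $k=1/h$ and $\omega=1$, and define $G(h)=\int H\,dM_{\mathcal Z}$. The series and integrals converge locally uniformly, so $G$ is holomorphic.

For real $k>0$, the measure $M_{\mathcal Z}$ describes $\mathrm{Poi}(k)$ candidates with independent exponential weights of rate $k$. Given their number, the normalized weights are Dirichlet and independent of the total weight. Hence
$$G(1/k)=\sum_{n\ge1}\pi_n(k)\theta_n(\mu),\qquad \pi_n(k)=\frac{e^{-k}k^n}{n!}\,\mathbb E\chi(T_{n,k}),\tag{9}$$
where $T_{n,k}$ has the gamma law with shape $n$ and rate $k$.

We next extend $G$ across zero. Since $|H(\gamma)|\le e^{2N\|\gamma\|}$, Cauchy's estimate shows that its Taylor coefficients satisfy $|c_{\mathbf n}|\,\mathbf n!\le\prod_ze\sqrt{n_z+1}\,(2N)^{n_z}$. So $\mathcal B(u)=\sum_{\mathbf n}c_{\mathbf n}\mathbf n!\,u^{-\mathbf n}$ converges absolutely on the torus $|u_z|=3N$. The average of $e^{\gamma(u)}\mathcal B(u)$ over this torus is $H(\gamma)$.

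Whenever $\operatorname{Re}(\omega k)>3N$, Eq. (6) now shows that $\int H\,dM_{\mathcal Z}$ is the torus average of
$$\mathcal B(u)\exp\sum_z\frac{\mu_zu_z}{1-hu_z}.$$
This average does not depend on $\omega$ and is holomorphic for $|h|<1/(3N)$. It agrees with $G$ for small positive $h$, so it extends $G$ to that disc. At the origin,
$$G(0)=H(\mu)=\chi(1)\Phi(\mu).$$

**Proposition 1** (Growth of complex replay)**.**

*(a) If $\kappa=\operatorname{Re}k>0$ and $R=|k|^2/\kappa^2$, then $|G(1/k)|\le R^r\exp\{128\,qN(1+\log R)/\kappa\}$.*

*(b) If $|h|\le1/(1000N)$, then $|G(h)|\le\exp\{3200\,(q+r)N|h|\}$.*

The rest of this appendix proves the proposition.

### A.3 A Derivative Bound

The next lemma uses the classical positive-kernel proof of Bernstein-type inequalities. The coefficient of $\rho$ must be exactly one, because the bound is applied at every level of the tree.

**Lemma 1.** *Let $f$ be holomorphic near the disc $|\zeta|\le\lambda$. Suppose $|p|\le\rho$ and $|f(\zeta)|\le\exp\{\operatorname{Re}(p\zeta)+\rho|\zeta|^2/\lambda\}$ on this disc. Then $|f'(0)|\le\rho+8/\lambda$.*

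*Proof.* Rotate $\zeta$ so that $p\ge0$. Put $\sigma=\rho+2/\lambda$ and $f_0(\zeta)=e^{-p\zeta}f(\zeta)$. Then $2/\sigma\le\lambda$ and
$$f'(0)=pf_0(0)+f_0'(0)=\frac1{2\pi}\int_0^{2\pi}f_0(2e^{i\phi}/\sigma)\,(p+\sigma\cos\phi)\,d\phi.$$
The average of $|p+\sigma\cos\phi|$ is even and convex in $p$. It is therefore at most its value at $p=\sigma$, which is $\sigma$. On the circle, $|f_0|\le e^y$ with $y=4\rho/(\lambda\sigma^2)\le1/2$. Thus $|f'(0)|\le\sigma(1+\frac32y)\le\sigma+6/\lambda$. □

### A.4 Induction over the Search

**Lemma 2** (Majorants)**.** *Fix $k,\omega$ as above, $\lambda>0$ and $R\ge1$. Let $0\in U_0\subseteq U\subseteq\{u\in\mathbb C:d(u)>0\}$. Let $\psi_t(u)$ be a real $C^1$ function on $[0,N]\times U$ with $\psi_N(0)=0$, and put $\rho_t(u)=(\partial_t+\partial_{\operatorname{Re}u})\psi_t(u)$. Assume the following for every $t\in[0,N]$.*

*(i) On $U$, $\operatorname{Re}\frac{ku}{k-u}\le\psi_t(u)$.*

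*(ii) On $U\setminus U_0$, $|k|^2/d(u)-\operatorname{Re}k\le\psi_t(u)$.*

*(iii) For each $u\in U_0-[0,N]$, the disc of radius $\lambda$ about $u$ lies in $U$, and $|k|^2/d(u)^2\le R\rho_t(u)$. Moreover, some $p$ with $|p|\le\rho_t(u)$ satisfies*
$$\psi_t(u+\zeta)\le\psi_t(u)+\operatorname{Re}(p\zeta)+\rho_t(u)|\zeta|^2/\lambda\qquad(|\zeta|\le\lambda).$$
*Then $|\int H\,dM_{\mathcal Z}|\le R^re^{8qN/\lambda}$.*

*Proof.* For $t\in[0,N]$, $S\subseteq\mathcal Z$, $b\in\mathbb C^{\mathcal Z}$ and $u\in U^S$, define
$$\Psi_v(t,S,b,u)=\int e^{\gamma(u)}H_v(t,b+\gamma)\,dM_S(\gamma).$$
By Eq. (7), this integral converges absolutely and is holomorphic in $u$ wherever all $d(u_z)>0$. The same bound justifies the interchanges below. With $\beta=8q/\lambda$, we prove by induction from the leaves that
$$|\Psi_v(t,S,b,u)|\le R^{r_v}e^{V(t,u)},\qquad V(t,u)=\beta t+t\operatorname{ex}(b)+\sum_{z\in S}\mu_z\psi_t(u_z).\tag{10}$$
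The lemma is the case of the root with $t=N$, $S=\mathcal Z$ and $b=u=0$. At a leaf, Eq. (10) follows from Eq. (6) and (i). Let $v$ be internal, and assume Eq. (10) for its children.

*Case 1: every $u_z$ lies in $U_0$.* By Eq. (5),
$$\Psi_v=\int_0^te^{-sb(1)}\sum_c\int\{b(g_c)+\gamma(g_c)\}\,e^{\gamma(u-s)}H_c(t-s,b+\gamma)\,dM_S\,ds.$$
Fix $s$, and put $B=R^{r_v}e^{V(t-s,u-s)}$. Define a nonnegative measure on $S$ by $\varrho_z=\mu_z\rho_{t-s}(u_z-s)$. The terms containing $b(g_c)$ contribute at most $\|b\|B$ in total. It remains to bound the terms containing $\gamma(g_c)$.

For an ordinary child with $g_c\ne0$, write $g_c=\|g_c\|_\infty\tilde g$, so that $0\le\tilde g\le1$. Its term is $\|g_c\|_\infty f'(0)$, where
$$f(\zeta)=\Psi_c(t-s,S,b,u-s+\zeta\tilde g).$$
The induction hypothesis, condition (iii) and $\tilde g^2\le\tilde g$ show that $f/B$ satisfies Lem. 1 with $\rho=\varrho(\tilde g)$. The term is therefore at most
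$$B\{\varrho(g_c)+8\|g_c\|_\infty/\lambda\}.$$

For a child that retains $z$, the term vanishes unless $z\in S$. In that case apply Eq. (8), and use the induction hypothesis with $b+\omega w\delta_z$ in place of $b$. Since $r_c\le r_v-1$, the term is at most
$$g_c(z)\,\mu_z\,\frac BR\int_0^\infty|k|^2we^{-d(u_z-s)w}\,dw=g_c(z)\,\mu_z\,\frac{B|k|^2}{R\,d(u_z-s)^2}\le B\varrho(g_c).$$

Sum over the children, using $\sum_cg_c=1$ and the bound on resolution. This gives
$$|\Psi_v|\le R^{r_v}\int_0^t\{\|b\|+\varrho(1)+\beta\}\,e^{-s\operatorname{Re}b(1)+V(t-s,u-s)}\,ds.$$
The expression in braces is exactly minus the $s$-derivative of the exponent. The integral is thus at most $e^{V(t,u)}$.

*Case 2: general $u\in U^S$.* Let $E=\{z\in S:u_z\notin U_0\}$. Then
$$\Psi_v(t,S,b,u)=\int e^{\gamma(u)}\,\Psi_v(t,S\setminus E,b+\gamma,u)\,dM_E(\gamma).$$
Case 1 bounds the inner factor. Subadditivity of $\operatorname{ex}$, Eq. (7) and (ii) then give Eq. (10). □

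### A.5 Proof of Proposition 1

*Part (a).* Take $\omega=1$, so that $d(u)=\kappa-\operatorname{Re}u$. Set
$$U=\{\operatorname{Re}u\le\kappa/2\},\qquad U_0=\{\operatorname{Re}u\le\kappa/4\},\qquad\lambda=\frac{\kappa}{16(1+\log R)}.$$
Let $\psi_t(u)=\psi(\operatorname{Re}u)$, where
$$\psi(a)=\frac{\kappa a}{\kappa-a}\quad(a\le0),\qquad\psi(a)=\lambda(e^{a/\lambda}-1)\quad(a\ge0).$$
Then $\rho_t=\psi'$, and $\log\psi'$ is $(1/\lambda)$-Lipschitz. Comparing logarithmic derivatives on $[0,\kappa/2]$ shows that
$$\psi'(a)\ge\frac{\kappa^2}{(\kappa-a)^2},\qquad\psi(a)\ge\frac{\kappa a}{\kappa-a}\qquad(a\le\kappa/2).$$

For $a=\operatorname{Re}u$, the point $1/(k-u)$ lies on the circle whose center and radius both equal $1/(2(\kappa-a))$. Hence
$$\operatorname{Re}\frac{k^2}{k-u}\le\frac{\operatorname{Re}k^2+|k|^2}{2(\kappa-a)}=\frac{\kappa^2}{\kappa-a}.$$
Subtracting $\kappa$ proves (i). For (ii), note that $|k|^2/d(u)\le2R\kappa\le\lambda(e^4R^4-1)=\psi(\kappa/4)$.

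For (iii), the disc condition holds because $\lambda\le\kappa/16$. Also $|k|^2/d(u)^2=R\kappa^2/(\kappa-a)^2\le R\psi'(a)$. Finally, for $|y|\le\lambda$, the Lipschitz bound gives
$$\psi(a+y)-\psi(a)-y\psi'(a)\le\psi'(a)\int_0^{|y|}(e^{s/\lambda}-1)\,ds\le\psi'(a)\,y^2/\lambda.$$
So $p=\psi'(a)$ works, and Lem. 2 proves (a).

*Part (b).* The case $h=0$ is immediate. Otherwise take $\omega=|k|/k$. Then $\omega k=|k|>3N$, so $G(h)=\int H\,dM_{\mathcal Z}$. Put $\tau=N/|k|\le10^{-3}$ and $y=|u|/|k|$, so that $d(u)\ge|k|(1-y-2\tau)$. Set
$$U=\{y\le\tfrac12\},\quad U_0=\{y\le\tfrac14\},\quad\lambda=|k|/400,\quad R=1+850\tau,$$
$$\psi_t(u)=\operatorname{Re}u+c_t|u|^2/|k|,\qquad c_t=100(1+t/N).$$
Condition (i) follows from $ku/(k-u)=u+u^2/(k-u)$. In (ii), the left side is at most $4|k|$ and the right side is at least $(100/16-1/2)|k|$.

For (iii), the disc condition holds because $\frac14+\tau+\frac1{400}<\frac12$. Take $p=1+2c_t\bar u/|k|$. Then $|p-1|\le400y$, and
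$$\rho_t(u)=\operatorname{Re}p+\frac{100y^2}{\tau}\ge\operatorname{Re}p+\frac{|p-1|^2}2=\frac{1+|p|^2}2\ge\max\{|p|,\tfrac12\}.$$
The quadratic remainder of $\psi_t$ is $c_t|\zeta|^2/|k|\le|\zeta|^2/(2\lambda)$, as required.

Since $100y^2/\tau\ge406y-413\tau$, we also have $\rho_t(u)\ge1+6y-413\tau$. As $y+2\tau\le1/2$ on $U_0-[0,N]$,
$$\frac{|k|^2}{d(u)^2}\le1+6y+12\tau\le\rho_t(u)+425\tau\le R\rho_t(u).$$
Lem. 2 gives $|G(h)|\le\exp\{(850r+3200q)\tau\}$. □

## B PROOF OF THE EXTRAPOLATION FORMULA

*Growth in a sector.* Define
$$\delta=\frac1{8+\log(N/K)},\qquad L=1+\log\frac{16}{\delta^2},\qquad h_0=\frac1{1000N},\qquad a=\frac{\delta h_0}8.$$
Let $\Sigma=\{\xi:|\arg\xi|\le\pi/2-\delta\}\cup\{0\}$. On this sector, $\operatorname{Re}\xi\ge\delta|\xi|/2$. For $\xi\in\Sigma$, put $h=a(\xi-1)$.

If $|h|\ge h_0$, then $\operatorname{Re}h\ge\delta|h|/2-2a\ge\delta|h|/4$. In Prop. 1(a) we therefore have $R\le16/\delta^2$ and $1/\kappa\le4|h|/\delta$. This gives
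$$\log|G(h)|\le rL+\frac{512\,qNL|h|}{\delta}\le\frac{(q+r)L|h|}{\delta h_0}.$$
If $|h|\le h_0$, Prop. 1(b) gives the same final bound. Thus $\widetilde G(\xi)=G(a(\xi-1))$ is holomorphic near $\Sigma$, and $\log|\widetilde G(\xi)|\le(q+r)L(|\xi|+1)/8$ on $\Sigma$.

Set $A=(q+r)L/\delta+2\log(1/\varepsilon)$. Since $\delta\le1/8$ and $L>7$, we have $A>56$ and
$$|\widetilde G(\xi)e^{-A\xi}|\le e^{A/64-|\xi|}\qquad(\xi\in\Sigma).$$

*A Carleman weight.* Put $D=1+8/(aK)$ and $\vartheta=\pi/(\pi-2\delta)\le1+\delta$. Since $D=1+64000N/(\delta K)$, we have $\log D\le3/\delta$, and so $D^\vartheta\le e^3D$. Using principal branches, define
$$F(w)=\sqrt{1+w}-\sqrt{1-w},\qquad \Omega(\xi)=\exp\big\{2AD^\vartheta F\big((\xi/D)^\vartheta\big)-A\xi\big\}.$$
The function $\Omega$ is holomorphic in the interior of $\Sigma\setminus[D,\infty)$. It has conjugate boundary values on the two sides of the slit. We use three properties.

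1. On the boundary rays of $\Sigma$, the argument of $F$ is imaginary. There $\operatorname{Re}F=0$, so $|\widetilde G\Omega|\le e^{A/64-|\xi|}$.
2. Since $F(w)\ge w$ on $[0,1]$, we have $\Omega(1)\ge e^A$.
3. Since $|F(w)|\le2\sqrt{1+|w|}$ and $\vartheta\le9/8$, the product $\widetilde G\Omega$ decays exponentially at infinity in $\Sigma$.

Apply Cauchy's formula to $\widetilde G\Omega$ at $\xi=1$ in the slit sector. The rays are at distance $\cos\delta$ from $1$, so
$$\Big|G(0)-\int_D^\infty\widetilde G(\xi)\,\mathcal J(\xi)\,d\xi\Big|\le e^{-63A/64},\qquad \mathcal J(\xi)=\frac{\operatorname{Im}\Omega(\xi+i0)}{\pi\,\Omega(1)\,(\xi-1)}.$$
On the slit, write $\xi=Dy$ with $y\ge1$. For a universal constant $C_*$,
$$\log|\Omega(\xi+i0)|\le AD\big(2e^3\sqrt{1+y^{9/8}}-y\big)\le AD(C_*-y/2).$$
Hence $\int_D^\infty|\mathcal J|\le e^{C_*AD}$.

*The coefficients.* For $\xi\ge D$, the mean cache size $k(\xi)=1/(a(\xi-1))$ is at most $K/8$. With $\pi_n$ from Eq. (9), define
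$$\alpha_n=\frac1{\chi(1)}\int_D^\infty\pi_n(k(\xi))\,\mathcal J(\xi)\,d\xi\qquad(1\le n\le K).\tag{11}$$
These numbers depend only on $(K,N,q,r,\varepsilon)$. Since $\sum_n\pi_n\le1$, they satisfy $\sum_n|\alpha_n|\le2e^{C_*AD}$.

The Poisson tail bound gives $\sum_{n>K}\pi_n(k(\xi))\le(e/8)^K\le e^{-K}$. Using Eq. (9), $|\theta_n|\le1$ and $G(0)=\chi(1)\Phi(\mu)$, we obtain
$$\Big|\Phi(\mu)-\sum_{n\le K}\alpha_n\theta_n(\mu)\Big|\le2e^{-63A/64}+2e^{C_*AD-K}.$$
Finally, $1/\delta\asymp\ell$, $L\asymp\log(2\ell)$ and $D\asymp N\ell/K$, with universal constants. We can therefore choose $C_0$ so that $\Gamma\ge(C_*+1)AD$. Then $\sum_n|\alpha_n|\le e^\Gamma$. If $\Gamma\le K$, the error is at most $4e^{-63A/64}\le e^{-A/2}\le\varepsilon$. Averaging over prompts proves Thm. 1. □

## C LOWER BOUNDS

### C.1 Proof of Theorem 2

Put $d=\min\{j,\max\{q-1,r\}\}$, $J=\lceil100j/d\rceil$, $\eta=10^{-5}$ and $a=\eta/(16J^2)$.

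*Two scalar laws.* Let $x_0,\dots,x_J$ be the extrema of the Chebyshev polynomial $\mathsf T_J$, mapped affinely to $[a,1]$. Let $c_i$ be the Lagrange weights for evaluation at zero. They sum to one and alternate in sign, so
$$\sum_i|c_i|=\mathsf T_J\Big(\frac{1+a}{1-a}\Big)=\cosh(2J\operatorname{artanh}\sqrt a)\le1+\eta.$$
Normalize $\delta_0+\sum_ic_i^-\delta_{x_i}$ and $\sum_ic_i^+\delta_{x_i}$, which have equal mass, to probability laws $\sigma_0$ and $\sigma_1$. Their moments agree through degree $J$. Also $\sigma_0(\{0\})\ge1-\eta$, while $\sigma_1$ is supported on $[a,1]$.

*A code.* We need two laws on $\{0,1\}^d$ whose marginals on fewer than $d/100$ coordinates agree, and whose supports are at Hamming distance at least $d/100$. For $d<100$, use the two constant words.

For $d\ge100$, choose a uniformly random binary matrix with $1+\lfloor d/2\rfloor$ rows and $d$ columns. There are at most $2^{0.47d}$ words of weight at most $d/10$. By a union bound, each of the following fails with probability at most $2^{1-0.03d}\le1/4$:

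- every nontrivial combination of rows has weight above $d/10$;
- after the first row is deleted, any set of at most $d/10$ columns is linearly independent.

Fix a matrix with both properties. Encode a bit $B$ as $B$ times the first row plus a uniform combination of the other rows. The two resulting laws have the required properties.

*The models.* For each prompt, draw a uniform bit $B$, its random codeword $(v_1,\dots,v_d)$, and conditionally independent $y_i\sim\sigma_{v_i}$. Put $p=j/(2e^2K)$. A candidate has symbol $i\in\{1,\dots,d\}$ with probability $py_i/d$, and symbol $0$ otherwise. It also has an independent uniform binary tag. It is correct exactly when its tag equals a bit $B'$ attached to the prompt. In the first model, $B'$ is uniform and independent of everything else. In the second, $B'=1-B$.

*Small pools.* The symbol law is $\delta_0+\nu_y$, where $\nu_y$ is linear in $y$ and $\|\nu_y\|\le2p$. Expand its $K$-fold product. A term with $i$ factors $\nu_y$ is a polynomial of degree $i$ in $y$.

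In a monomial of degree at most $j$, fewer than $d/100$ variables have exponent above $J$. Its conditional expectation given the codeword depends only on those coordinates. Its expectation given $B$ therefore does not depend on $B$. So the laws of $K$ symbols given $B=0$ and $B=1$ are within distance
$$\sum_{j<i\le K}\binom Ki(2p)^i\le\sum_{i>j}e^{-i}\le e^{-j},$$
and they are equal if $j=K$. Conditioning on $B'$ transfers this bound to labeled pools and proves (b).

*The search.* Use the first $N-10$ draws to find which nonzero symbols occur. If $d\le q-1$, record each symbol. Otherwise $d\le r$; test whether the symbol is nonzero and not yet seen, and retain the candidate if so. Decode the indicator vector of the observed symbols to a nearest codeword, obtaining $\widehat B$. Test the tags of the last ten draws, and select a draw with tag $\widehat B$ if there is one.

A zero coordinate is misread with probability at most $\eta$. A one coordinate is misread with probability at most $e^{-(N-10)pa/d}$. Since
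$$\frac d{pa}=O\Big(\frac{Kj}d\Big)=O\Big(K\max\Big\{1,\frac j{q+r}\Big\}\Big),$$
this is also at most $\eta$ when $C_1$ is large. A decoding error requires at least $d/200$ misread coordinates. By Markov's inequality, it has probability at most $200\eta$.

In the second model, accuracy is thus at most $0.002+2^{-10}<0.01$. In the first, $B'$ is independent of all symbols and tags, so accuracy is exactly $1/2$, both on fresh candidates and under replay. This proves (a). If $j=K$, equality of the pool laws gives replay accuracy $1/2$ in the second model as well. □

### C.2 Proof of Theorem 3

By padding with trivial tests, it suffices to treat $N=\lceil C_2K^{3/2}\rceil$. Suppose suitable coefficients exist, and put $\mathsf A=\sum_n|\alpha_n|$. Apply Eq. (3) with $q=2$, $r=0$ and $j=\min\{K,\lfloor N/(C_1K)\rfloor\}$. It forces $j<K$ and gives
$$\log\mathsf A\ge C_2\sqrt K/C_1-3.\tag{12}$$

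For an upper bound, let the prompt contain independent variables $p\sim\mathrm{Unif}[0,1]$ and $T\sim\mathrm{Poi}(N/8)$. Candidates carry $\mathrm{Bern}(p)$ bits, which the search records. Let $S$ count the ones among the first $T$ draws. For an integer $1\le l\le K$, use the complex payoff
$$\varphi_l=(1+16\pi il/N)^S\,\mathbf 1\{T\le N\}.$$
It satisfies $|\varphi_l|\le\mathsf E:=\exp(1300K^2/N)$.

If draws are i.i.d. $\mathrm{Bern}(y)$, the expectation without the indicator is $e^{2\pi ily}$. For large $C_2$ the base has modulus at most $2$, so the indicator changes this expectation by at most $2^{-N}\mathbb E4^T\le e^{-N/4}$.

On fresh candidates $y=p$, and $e^{2\pi ily}$ has mean zero. Under uniform resampling from $n$ candidates, $y$ is uniform on $\{0,1/n,\dots,1\}$. The mean is then $(1+n\mathbf 1\{n\mid l\})/(n+1)$. Put $b=\sum_n\alpha_n/(n+1)$. Eq. (2) implies
$$\Big|b+\sum_{n\mid l}\frac{n\alpha_n}{n+1}\Big|\le\mathsf E+(\mathsf A+1)e^{-N/4}\qquad(1\le l\le K).$$
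For $n\ge2$, Möbius inversion cancels $b$ and gives $|\alpha_n|\le2K\{\mathsf E+(\mathsf A+1)e^{-N/4}\}$. The constant payoff gives $|\sum_n\alpha_n-1|\le1/4$. Together these yield
$$\mathsf A\le2+4K^2\{\mathsf E+(\mathsf A+1)e^{-N/4}\}.$$
For large $C_2$, we have $4K^2e^{-N/4}\le1/2$ for every $K$. Hence $\mathsf A\le13K^2\mathsf E$, and
$$\log\mathsf A\le3+2\log K+1300\sqrt K/C_2.$$
For a sufficiently large universal $C_2$, this contradicts Eq. (12). □
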